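# When the Interval Distribution Is Not Enough: Order-Aware Scheduling for Scalar Networked LQR Control with Gauss–Markov Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

For a scalar plant with i.i.d. disturbances, the LQR cost of a state-independent scheduler is determined by the distribution of its inter-scheduling intervals. This paper treats Gaussian disturbances with exponentially decaying correlation, a fixed delay, and an optimally chosen controller. We reduce the problem exactly to a scalar recursion along the sequence of intervals. For the integrator, we prove that sampling at the times $\lfloor n/p\rfloor$ is optimal among all state-independent schedulers of rate at most $p$, for every correlation strength, delay, rate and pair of positive LQR weights. The same holds for open-loop gains $a>1$ if either the correlation or the rate is below an explicit threshold. In these regimes the order of the intervals matters: when $1/p$ is not an integer, drawing the same interval lengths independently is strictly worse. For every $0<a<1$, we give a correlation and delays for which bursts outperform every as-periodic-as-possible scheduler at low rates.

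## 1. Introduction

A feedback loop closed over a rate-limited channel needs a control law and a rule for when to transmit. Age of Information (AoI) is a common guide for the second choice. It is adequate when each new sample makes all earlier ones irrelevant, because the control cost is then a function of the current age.

Etcibasi, Koksal and Ekici [1] derive the resulting objective for a scalar plant with open-loop gain $a$ and i.i.d. disturbances. Their main theorem concerns stationary ergodic intervals $\Delta_n$ with finite support. It reduces the LQR problem to minimizing $(\mathbb E[a^{2\Delta_n}]-1)/\mathbb E[\Delta_n]$, or $\mathbb E[\Delta_n^2]/\mathbb E[\Delta_n]$ when $|a|=1$. The optimum uses two adjacent interval lengths, in any order. Antunes and Hespanha [2] obtained the corresponding conclusion for periodic schedules and vector plants whose full state is sampled. For a scalar Markov state with noisy measurements, Dance and Silander [3] proved the optimality of threshold policies, whose action sequences are mechanical words. The extremal role of such words goes back to Hajek [4]; see also [5].

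Under correlated disturbances, a sample reveals only one coordinate of a two-dimensional state. Older samples help to estimate the other coordinate, so the results above do not apply. The benefit of receiver memory has also been observed in remote estimation [6], [7]. In [1], the correlated case is analyzed for a fixed impulsive controller and a vanishing control penalty. This leaves the joint design unresolved, including for the car-following model of [1], an integrator with a strongly correlated disturbance.

We study the joint design for Gaussian disturbances and make three contributions. First, we extend the reduction of [1] to exponential correlation and arbitrary state-independent schedules, under the optimal controller. This step uses the classical separation of control from measurement scheduling [8]. Second, we solve the reduced problem for $a=1$ at every rate, and for $a>1$ at moderate correlation or low rate. This is the main result, and its key step is an exchange inequality between the longest and shortest intervals of a schedule. Third, we show that among positive gains, $a\ge1$ is exactly the range in which this solution remains optimal at low rates for all correlations and delays.

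Section 2 sets up the model and identifies the controller. Section 3 derives the scheduling objective and the optimal scheduler. Section 4 proves the two inequalities on which that derivation rests. Section 5 treats stable plants.

## 2. System Model

The plant and the disturbance satisfy
$$X_{k+1}=aX_k+bU_k+W_k,\qquad W_{k+1}=\rho W_k+V_{k+1},$$
with $X_0=0$, $b\ne0$ and $0\le\rho<1$. The process $W$ is stationary, centered and Gaussian, with $\mathbb E[W_iW_j]=\sigma_W^2\rho^{|i-j|}$. Its innovations $V_k$ have variance $\sigma_V^2=(1-\rho^2)\sigma_W^2>0$.

A *state-independent scheduler* is any $\{0,1\}$-valued process $(D_k)$ independent of $W$, with $D_0=1$. Its sampling instants are $0=t_0<t_1<\cdots$, and $\Delta_n=t_{n+1}-t_n$. The delay is a fixed integer $\tau\ge1$. The controller's information $I_k$ consists of its past inputs and the pairs $(D_j,D_jX_j)$ with $j\le k-\tau$. Inputs are $I_k$-measurable and square integrable.

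For $q,r>0$ and $0<p\le1$, the problem is
$$P_1:\quad \min\ J=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k<N}(qX_k^2+rU_k^2)\quad\text{s.t.}\quad\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{k<N}D_k\le p .$$

Let $K>0$ solve $K=q+a^2Kr/(r+b^2K)$, and put
$$\Omega=r+b^2K,\qquad \lambda=\frac{ar}{\Omega},\qquad \nu=\frac1{1-\lambda\rho}.$$
The equation for $K$ gives $1-a\lambda=q/K>0$. Hence $\lambda^2\le a\lambda<1$ and $\nu>0$.

**Theorem 1.** *Let $\Theta_k=aX_k+\nu W_k$ and $\mathcal E_k=\Theta_k-\mathbb E[\Theta_k\mid I_k]$. For every state-independent scheduler, the controller*
$$U_k=-\frac{bK}{\Omega}\,\mathbb E[\Theta_k\mid I_k]\tag{1}$$
*is optimal. Its cost is*
$$J=J_0+\frac{b^2K^2}{\Omega}\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E[\mathcal E_k^2],\qquad J_0=\sigma_W^2\Big((2\nu-1)K-\frac{b^2K^2\nu^2}{\Omega}\Big).$$

*Proof.* Let $\Pi(x,w)=Kx^2+2\lambda\nu Kxw+J_0w^2/\sigma_V^2$. Comparing coefficients shows that
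$$qx^2+ru^2+\Pi(ax+bu+w,\rho w)-\Pi(x,w)=\Omega\Big(u+\frac{bK}\Omega(ax+\nu w)\Big)^2 .$$
The expected cost over $N$ steps is therefore
$$NJ_0+\mathbb E\,\Pi(X_0,W_0)-\mathbb E\,\Pi(X_N,W_N)+\Omega\sum_{k<N}\mathbb E\Big(U_k+\frac{bK}{\Omega}\Theta_k\Big)^2 .$$
The controller can subtract the effect of its own inputs from each sample, so $\mathcal E_k$ does not depend on the control law. Each expectation in the last sum is at least $(bK/\Omega)^2\mathbb E[\mathcal E_k^2]$, with equality under (1). Since $\Pi(x,w)\ge-\text{const}\cdot w^2$, controller (1) costs at most the stated value.

Conversely, suppose a controller has finite cost, and fix $\varepsilon>0$. For each large $N$, some $N'\in[N,(1+\varepsilon)N]$ has $\mathbb E[X_{N'}^2]$ bounded independently of $N$. Evaluating the identity at $N'$ and letting $\varepsilon\to0$ gives the lower bound. ∎

The cost of a linear controller depends only on second moments. Hence all results below also hold for non-Gaussian disturbances with the same mean and autocorrelation, provided that controllers are restricted to be linear.

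## 3. Control-Aware Freshness with a Hidden Disturbance

We first express the cost in terms of the intervals. Define
$$g_0=0,\quad g_{j+1}=ag_j+\rho^j,\qquad h_j=ag_j+\nu\rho^j,\qquad \omega_j=h_{\tau+j}^2,\qquad\alpha_d=\sum_{j=0}^{d-1}\omega_j .$$
For $d\ge1$ and $v\ge0$, define
$$\phi_d(v)=\min_{x\in\mathbb R}\Big\{\sum_{j=1}^d(\rho^j-xg_j)^2+v(\rho^d-xg_d)^2\Big\},\qquad C_d(v)=\sum_{j=1}^d\alpha_j+v\alpha_d. \tag{2}$$
Put $\bar v=\rho^2/(1-\rho^2)$. Each $\phi_d$ is nondecreasing, and taking $x=0$ shows that it maps $[0,\bar v]$ into itself.

We call a sequence of interval lengths a *word* and its entries *letters*. For a finite word $w$, let
$$F(w;v)=\sum_iC_{w_i}(v_i),\qquad v_0=v,\quad v_{i+1}=\phi_{w_i}(v_i).$$
We call $v_i$ the *state* entering letter $i$. Let $\Delta^N$ be the word of intervals that begin before time $N$, with the last one cut off at $N$.

**Theorem 2.** *For every $a\in\mathbb R$ and $0\le\rho<1$, problem $P_1$ is equivalent to*
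$$P_2:\quad\min\ \limsup_{N\to\infty}\frac1N\,\mathbb E\,F(\Delta^N;\bar v)$$
*under the same rate constraint. Under (1), $J$ is an increasing affine function of this objective. If $(\Delta_n)$ is stationary and ergodic with finite support, the objective equals*
$$\frac{\mathbb E[C_{\Delta_0}(v^\infty)]}{\mathbb E[\Delta_0]},\qquad v^\infty=\lim_{j\to\infty}\phi_{\Delta_{-1}}\circ\cdots\circ\phi_{\Delta_{-j}}(\bar v),\tag{3}$$
*where the intervals are extended to a two-sided stationary sequence.*

*Proof.* Condition on the schedule, and let $Z$ be the response of the plant to zero input. For $k=t+i$,
$$Z_k=a^iZ_t+g_iW_t+\sum_{j=0}^{i-1}g_jV_{k-j},\qquad W_k=\rho^iW_t+\sum_{j=0}^{i-1}\rho^jV_{k-j}.$$
Write the variance of $W_{t_n}$ given $Z_{t_0},\dots,Z_{t_n}$ as $\sigma_V^2(1+v_n)$. Then $v_0=\bar v$, and linear regression on the next sample gives $v_{n+1}=\phi_{\Delta_n}(v_n)$.

At time $k=t_n+\tau+i$ with $0\le i<\Delta_n$, the variance of $\mathcal E_k$ is
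$$\sigma_V^2\Big(\sum_{j<\tau}h_j^2+\alpha_{i+1}+v_n\omega_i\Big).$$
Summing over $i$ and applying Theorem 1 yields $P_2$.

The compositions in (3) decrease in $j$. For $n\ge j$, the state $v_n$ lies between the $n$-step shifts of $v^\infty$ and of the $j$-th composition. Apply the ergodic theorem to both bounds, and let $j\to\infty$ using bounded convergence. ∎

For $\rho=0$ the proof needs only i.i.d. disturbances. Then $v^\infty=0$ and $h_j=a^j$, and (3) gives the objectives of [1, Theorem 3]. For $\rho>0$, the term $v^\infty\alpha_{\Delta_0}$ couples each interval to its predecessors.

**Definition 1.** The *mechanical scheduler* of rate $p$ samples at $t_n=\lfloor n/p\rfloor$. As in [1], a scheduler is *as periodic as possible* with rate $p$ if each $\Delta_n$ takes values in $\{\lfloor1/p\rfloor,\lfloor1/p\rfloor+1\}$ and has mean $1/p$.

For $a>1$ and $0<\rho<1$, put $\epsilon=1-a^{-2}$ and $j_0=\lceil\bar v(2+\bar v)/\epsilon\rceil$. Let $\ell_0\ge2$ be the least integer such that
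$$(\bar v+d^2)\max(\rho,1/a)^{2d}\le\epsilon/2\qquad\text{for all }d\ge\ell_0-1,$$
and set $p_0=1/(\ell_0+j_0)$.

**Theorem 3.** *Let $0<\rho<1$, $q,r>0$ and $\tau\ge1$. Assume one of the following:*

1. *$a=1$ and $0<p\le1$;*
2. *$a>1$, $\rho^2\le(1-a^{-2})/2$ and $0<p\le1$;*
3. *$a>1$ and $0<p\le p_0$.*

*Then the mechanical scheduler of rate $p$, together with controller (1), solves $P_1$. If $1/p$ is not an integer, the as-periodic-as-possible scheduler of rate $p$ with i.i.d. intervals is strictly suboptimal.*

The rest of this section proves Theorem 3. In cases 1 and 2 we set $\ell_0=1$. Write $c_d=\phi_{d+1}-\phi_d$.

**Lemma 1.** *For $a\ge1$ and $0<\rho<1$, we have $\omega_{j+1}\ge a^2\omega_j>0$, $\phi_1=0$, and*
$$0<\phi_{d+1}'(v)\le c_d(v)\le\rho^2 .$$

*Proof.* The first claim follows from $h_0>0$ and $h_{j+1}-ah_j=\nu\rho^{j+1}(1-a\lambda)>0$. Taking $x=\rho$ gives $\phi_1=0$.

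The sequence $g_j$ increases, and $x_j=\rho^j/g_j$ strictly decreases. Let $x$ be the minimizer for $\phi_{d+1}(v)$, and put $f_j=\rho^j-xg_j$. Then $x$ is a weighted mean of $x_1,\dots,x_{d+1}$ with positive weights, so $\phi_{d+1}'(v)=f_{d+1}^2>0$. Use $\max(x,x_d)$ as a trial value for $\phi_d(v)$. Its $j$-th residual is at most $|f_j|$ in absolute value, and its $d$-th is also at most $|f_{d+1}|$. Hence $\phi_d\le\phi_{d+1}-f_{d+1}^2$.

The residual sequences in (2) are exactly the solutions of $f_{j+1}=(a+\rho)f_j-a\rho f_{j-1}$ with $f_0=1$. The optimal one for $\phi_d(v)$ has $x>0$, so its backward extension satisfies $f_{-1}=(a+x)/(a\rho)\ge1/\rho$. Using $f_{j-1}/f_{-1}$ as a trial sequence gives $\phi_{d+1}\le\rho^2(1+\phi_d)$. ∎

Each $\phi_d$ is thus a contraction, and the fixed points satisfy $0=v_1^*<v_2^*<\cdots$. A two-sided word with letters in $[i,j]$ determines unique bounded states, which lie in $[v_i^*,v_j^*]$. Changing finitely many letters changes its total cost by a finite amount.

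The *slope* of a bounded one-sided word is the derivative of its total cost with respect to the initial state:
$$\sum_{i\ge0}\alpha_{w_i}\prod_{j<i}\phi_{w_j}'(v_j).\tag{4}$$
If a letter $d$ with entering state $v$ is raised to $d+1$, the total cost increases by
$$\nabla_d=\alpha_{d+1}+v\omega_d+\Lambda\,c_d(v),\tag{5}$$
where $\Lambda$ is the slope of the subsequent word at some state in $[\phi_d(v),\phi_{d+1}(v)]$.

**Lemma 2.** *Under the hypotheses of Theorem 3, the following hold.*

**(E)** *Let $\ell\ge\ell_0$, $n=L-\ell-1\ge1$ and $\ell'\in\{\ell,\ell+1\}$. Every value of $\nabla_\ell$ with the other letters in $[\ell,\ell'+n]$ is at most every value of $\nabla_{L-1}$ with the other letters in $[\ell',L]$.*

**(O)** *Let $d\ge\ell_0$ and $v\in[v_d^*,v_{d+1}^*]$. Then $\phi_d'(v),\phi_{d+1}'(v)<1/2$. Among words over $\{d,d+1\}$, the slope at $v$ of any word beginning with $d+1$ exceeds that of any word beginning with $d$. The difference is bounded away from zero, uniformly in $v$ and the words.*

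Section 4 proves Lemma 2.

For $\mu\ge1$ and $s$ uniform on $[0,1)$, the word $w_i=\lfloor(i+1)\mu+s\rfloor-\lfloor i\mu+s\rfloor$ is stationary. Let $\Phi(\mu)$ be its expected cost per letter. By contraction, the cost of a letter is a uniform limit of functions of finitely many letters. Hence $\Phi$ is continuous. The mechanical scheduler has $P_2$-objective $p\,\Phi(1/p)$, by equidistribution if $p$ is irrational and by periodicity otherwise.

**Lemma 3.** *Let a periodic word have mean letter $\mu$, with $\mu>1/p_0-1$ in case 3. Then its mean cost per letter is at least $\Phi(\mu)$.*

*Proof.* **Reduction to two letters.** Let $\ell$ and $L$ be the smallest and largest letters, and suppose $L\ge\ell+2$. We reduce $L-\ell$ without changing $\mu$ or increasing the cost. Any periodic modification can be evaluated by changing letters one at a time over many periods, since the boundary error stays bounded.

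Suppose $\ell\ge\ell_0$.

- If $L$ occurs no more often than $\ell$, first lower every $L$ by one. Then raise equally many letters $\ell$ by one. Property (E) with $\ell'=\ell$ shows that the cost does not increase.
- Otherwise, first raise every $\ell$ by one, then lower equally many letters $L$ by one, and use (E) with $\ell'=\ell+1$.

Suppose instead that $\ell<\ell_0$, which happens only in case 3. Then $L\ge\ell_0+j_0>\ell+j_0$, so $\alpha_{\ell+j_0}\le\alpha_L/a^2$. By Lemma 1, all slopes are at most $(1+\bar v)\alpha_L$. Raising one $\ell$ to $\ell+j_0$ therefore costs at most
$$(j_0+\bar v)\alpha_L/a^2+\bar v(1+\bar v)\alpha_L\le j_0\alpha_L .$$
By (5), lowering $j_0$ letters $L$ by one saves at least this much. Repeat the period $j_0$ times, and make such exchanges until $\ell$ or $L$ disappears.

After finitely many rounds, all letters lie in $\{d,d+1\}$ with $d=\lfloor\mu\rfloor\ge\ell_0$.

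**Ordering.** Consider $t\in\mathbb Z^{n+1}$ with increments in $\{d,d+1\}$. Let $\Psi(t)$ be the cost of its word from state $v_d^*$, plus a terminal cost whose derivative is the slope of $(d,d,\dots)$. Set $\Psi=\infty$ for all other $t$.

Raising $t_i$ by one replaces the adjacent letters $(d,d+1)$ by $(d+1,d)$; at an endpoint, only one of these letters is present. By (O), $\phi_d$ and $\phi_{d+1}$ map $[v_d^*,v_{d+1}^*]$ strictly below and strictly above its midpoint, respectively. So for $i<n$ the move strictly lowers $v_{i+1}$, and it raises no later state.

If both $t_i$ and $t_j$ can be raised and $i<j$, then $j\ge i+2$. By (O), the cost of raising $t_j$ is an increasing function of $v_{j-1}$. Hence, for the unit vectors $e_i,e_j$,
$$\Psi(t+e_i+e_j)+\Psi(t)\le\Psi(t+e_i)+\Psi(t+e_j),\tag{6}$$
with a uniform positive gap when $j=i+2$. Comparable points of the domain are joined by chains of unit raises within the domain. Summing (6) therefore shows that $\Psi$ is submodular.

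We now use a standard theorem on L-convex functions [9, Chapter 7]; see also [4]. If $\Psi:\mathbb Z^{n+1}\to\mathbb R\cup\{\infty\}$ is submodular and invariant under adding $(1,\dots,1)$, then
$$\bar\Psi(y)=\int_0^1\Psi(\lfloor y_0+s\rfloor,\dots,\lfloor y_n+s\rfloor)\,ds$$
is a convex extension of $\Psi$ to $\mathbb R^{n+1}$.

Let $t$ consist of the partial sums of a uniformly shifted copy of our periodic word. Then $\mathbb E[t_i]=i\mu$, and Jensen's inequality gives
$$\mathbb E\,\Psi(t)\ge\bar\Psi(0,\mu,\dots,n\mu)=n\Phi(\mu)+O(1).$$
Divide by $n$ and let $n\to\infty$. ∎

*Proof of Theorem 3.* Take any feasible scheduler. The word $\Delta^N$ has finitely many possible values. Approximate their probabilities by rationals, concatenate the values in those proportions, and repeat periodically. Since $F(w;v)\le F(w;\bar v)$ for $v\le\bar v$, a fine enough approximation has rate at most $p+o(1)$ and cost per unit time at most $\mathbb E F(\Delta^N;\bar v)/N+o(1)$.

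Additional samples cannot increase conditional variances. After lengthening the period, we may therefore add samples so that the rate $p_N$ tends to $p$. Lemma 3 gives
$$\frac1N\mathbb E F(\Delta^N;\bar v)\ge p_N\Phi(1/p_N)-o(1)\longrightarrow p\,\Phi(1/p).$$
This proves optimality.

For the last assertion, write $0$ for the letter $\lfloor1/p\rfloor$ and $1$ for the next integer. Divide the i.i.d. word into blocks of four. Replace each block $1001$ by $0101$, and each block $0110$ by $1010$. The two replaced blocks have equal positive probability, independently of all other blocks. Applying the strict form of (6) to one block position at a time lowers the expected cost by at least a fixed positive amount per block. The rate is unchanged. ∎

This replacement also preserves the law of every $\Delta_n$. Under the optimal controller, the cost is therefore not a function of the interval distribution.

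## 4. Exchange Inequalities for Unstable and Marginal Plants

This section proves Lemma 2. For $a>1$, the growth of $\omega_j$ dominates the coupling between intervals. For $a=1$ the two effects can be of the same order, and finer estimates are needed.

*Proof of Lemma 2 for $a>1$.* Since $g_j\le a^{j-d}g_d$ for $j\le d$, every $v\le\bar v$ satisfies
$$c_d(v)\le\bar v-\phi_d(0)=\bar v\rho^{2d}+\frac{(\sum_{j\le d}\rho^jg_j)^2}{\sum_{j\le d}g_j^2}\le(\bar v+d^2)\max(\rho,1/a)^{2d}.$$
With Lemma 1, this gives $c_d,\phi_d'\le\epsilon/2$ for $d\ge\ell_0$, in both cases 2 and 3. Consequently $v_{d+1}^*-v_d^*\le\epsilon/(2-\epsilon)$, and slopes with letters in $[\ell_0,L]$ are at most $2\alpha_L/(2-\epsilon)$.

By Lemma 1, $\epsilon\alpha_L\le\omega_{L-1}$, and the quantity $\Delta\alpha=\alpha_L-\alpha_{\ell+1}$ is at least $\max(\epsilon\alpha_L,na^2\omega_\ell)$. Then (5) gives
$$\nabla_{L-1}-\nabla_\ell\ge\Delta\alpha-\frac{\epsilon(n\omega_\ell+\alpha_L)}{2-\epsilon}\ge\Delta\alpha\Big(1-\frac{\epsilon(1-\epsilon)+1}{2-\epsilon}\Big)\ge0 .$$
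This is (E). The slope difference in (O) is at least
$$\omega_d-\frac{\epsilon\alpha_{d+1}}{2-\epsilon}\ge\omega_d\,\frac{1-\epsilon}{2-\epsilon}>0.\qquad∎$$

For the rest of this section, $a=1$ and $\rho=e^{-\beta}$. We begin by extending $\phi_d$ to real interval lengths.

**Lemma 4.** *There are smooth functions $\gamma,m,s$ of $z\ge1$, with $\gamma+2m+s=z$, $m(1)=0$ and $s(1)=1$, such that*
$$\phi_z(v)=\min_\kappa\{\gamma(z)-2m(z)\kappa+(s(z)+v)\kappa^2\}$$
*agrees with (2) at integers. Their derivatives are*
$$\gamma'=A-\iota,\qquad m'=M+\iota,\qquad s'=S-\iota,$$
*where $A,M,S,\iota\ge0$ and $A+2M+S=1$. The functions $A,M,\iota$ decrease, $S$ increases, and $A$ is convex. With $R=1/3-A$,*
$$\iota\le\frac1{6z^2},\qquad \frac A2\le M\le\frac16,\qquad S\ge\frac13,\qquad z|A'(z)|\le\min\Big\{R,\frac1{3.9}\Big\}.$$

*Proof.* The residuals in (2) have the form $\pi_j-\kappa(1-\pi_j)$, where $\pi_j=(\rho^j-\rho^d)/(1-\rho^d)$. At $z=d$, take
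$$\gamma=\sum_{j=1}^d\pi_j^2,\qquad m=\sum_{j=1}^d\pi_j(1-\pi_j),\qquad s=\sum_{j=1}^d(1-\pi_j)^2.$$
With $u=\beta z$ and $\eta=1/(e^u-1)$, geometric summation gives
$$\gamma+m=\frac\rho{1-\rho}-z\eta,\qquad\gamma=\bar v-\frac\eta{\sinh\beta}+z\eta^2 .$$
These formulas define the extension to real $z$.

Let $\zeta$ be uniform on $[0,1]$, and put $\xi=\zeta/(\zeta+e^u(1-\zeta))$. Then $\partial_u\xi=-\xi(1-\xi)$, and $\xi$ has the decreasing density $\eta(1+\eta)/(x+\eta)^2$ on $[0,1]$. Integration gives
$$\mathbb E\xi=u\eta(1+\eta)-\eta,\qquad\mathbb E\xi^2=\eta(1-2\mathbb E\xi).$$
Differentiating the formulas for $\gamma+m$ and $\gamma$ now yields the stated derivatives, with
$$A=\mathbb E\xi^2,\quad M=\mathbb E[\xi(1-\xi)],\quad S=\mathbb E(1-\xi)^2,\quad\iota=\frac{1-\beta/\sinh\beta}{4\sinh^2(u/2)} .$$
The bound on $\iota$ follows from $1-\beta/\sinh\beta\le\beta^2/6$. At $u=0$ we have $(A,M,S)=(\frac13,\frac16,\frac13)$. Since $\xi$ decreases in $u$, $A$ decreases and $S$ increases.

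Because the density decreases, $\mathbb Ef(\xi)\ge0$ whenever $f$ changes sign once, from positive to negative, and $\int_0^1f\ge0$. This applies to each of
$$-\partial_uM=\mathbb E[\xi(1-\xi)(1-2\xi)],\quad 2M-A=\mathbb E[\xi(2-3\xi)],\quad\partial_u^2A=2\mathbb E[\xi^2(1-\xi)(2-3\xi)].$$
Convexity then gives $u|\partial_uA|\le R$.

Finally, $A+\partial_uA=\mathbb E[\xi^2(2\xi-1)]\ge0$, because $x^2/(x+\eta)^2$ increases. Also $1-2\mathbb E\xi=2\int_0^uM\,du\le u/3$. Hence
$$u|\partial_uA|\le uA\le\frac{u^2}{3(e^u-1)}\le\frac1{3.9},$$
using $e^u-1\ge u+u^2/2+u^3/6\ge1.3u^2$. ∎

We record some consequences. We have $0<s'\le1$ and $0\le m(z)\le(z-1/z)/6$. For $z\ge j$ we have $s(z)-s(j)\ge(z-j)/3-1/(6j)$, and in particular $s(z)\ge z/3$. Thus the minimizer
$$\kappa(z,v)=\frac{m(z)}{s(z)+v}$$
lies in $[0,1/2]$. Moreover, $\partial_v\phi_z=\kappa^2$ and $\partial_z\phi_z=Q_z(\kappa)$, where
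$$Q_z(\kappa)=\gamma'(z)-2m'(z)\kappa+s'(z)\kappa^2.$$
For $0\le\kappa\le1/2$,
$$Q_z(\kappa)\le A(1-\kappa)+(1-2A)\kappa^2\le\frac{1-\kappa^2}3-R(1+\kappa)(1-2\kappa).\tag{7}$$
In particular, $c_d\le1/3$.

For an integer $j$, the number $\sigma=s(j)+v_j^*$ is the larger root of $\sigma^2-(j-2m(j))\sigma+m(j)^2=0$. This root decreases in $m(j)$. Hence $\sigma\ge j/3+1/(6j)+y_j$, where
$$y_j=\sqrt{(j^2+2)/12}\ \ge\ \max\{j/\sqrt{12},\,(j+1)/\sqrt{18}\}.$$
It follows that, for $z\ge j$ and $v\ge v_j^*$,
$$s(z)+v\ge z/3+y_j,\qquad\kappa(j,v)\le\kappa_0:=2-\sqrt3.\tag{8}$$

Use $\kappa=\kappa(j,v_j^*)$ as a trial value in the fixed-point equation for $v_{j+1}^*$. This gives $(1-\kappa^2)(v_{j+1}^*-v_j^*)\le\int_j^{j+1}Q_z(\kappa)\,dz$. By (7) and (8),
$$v_{j+1}^*-v_j^*\le\frac13-0.63\int_j^{j+1}R(z)\,dz.\tag{9}$$
Finally, $m'\ge0$ and $s'\le1$ imply
$$\kappa(j,v)^2-\kappa(j+1,v)^2\le\frac{2\kappa(j,v)^2}{s(j+1)+v}.\tag{10}$$

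Now fix $\ell,\ell',L,n$ as in (E), and rescale the cost so that $\omega_\ell=1$. Put
$$\kappa_-=\kappa(\ell',v_L^*),\qquad\Lambda_-=\frac{\alpha_{\ell'}}{1-\kappa_-^2},\qquad\tilde n=\alpha_{\ell'+n}-\alpha_{\ell'}.$$
Since $\omega_j$ increases, $\alpha_{\ell'}\le\ell'$ and $n\le\tilde n\le\alpha_L-\alpha_{\ell+1}$. By (8),
$$\Lambda_-\le\Big(\frac12+\frac1{\sqrt3}\Big)\ell'\le1.08\,\ell',\qquad\Lambda_-\le\sqrt3\,(s(z)+v)\quad(z\ge\ell',\ v\ge v_{\ell'}^*).\tag{11}$$

**Lemma 5.** *Slopes with letters in $[\ell',L]$ and states in $[v_{\ell'}^*,v_L^*]$ are at least $\Lambda_-$. Slopes with letters in $[\ell,\ell'+n]$ and states in $[v_\ell^*,v_{\ell'+n}^*]$ are at most $\Lambda_-+\frac32\tilde n$.*

*Proof.* By (4), a slope is a convex combination of values of
$$\Lambda(j,v)=\frac{\alpha_j}{1-\kappa(j,v)^2},$$
which is nonincreasing in $v$. If $v\ge v_j^*$, then (8) and (10) give
$$\frac{1-\kappa(j+1,v)^2}{1-\kappa(j,v)^2}\le1+\frac{6\kappa_0^2}{j(1-\kappa_0^2)}\le1+\frac1j\le\frac{\alpha_{j+1}}{\alpha_j}.$$
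So $\Lambda(j,v)\le\Lambda(j+1,v)$ for such $v$, which proves the lower bound.

For the upper bound, it then suffices to consider $\Lambda(j,v_\ell^*)$ with $\ell'\le j\le\ell'+n$. Let $\kappa=\kappa(j,v_\ell^*)$ and $\sigma=s(j)+v_\ell^*$. By (9), $v_L^*-v_\ell^*\le(n+1)/3\le2n/3$. Hence
$$\sigma(\kappa-\kappa_-)=\int_{\ell'}^j(m'-\kappa_-s')\,dz+\kappa_-(v_L^*-v_\ell^*)\le n\Big[\frac16+\frac{\kappa_0}3+\frac{1+\kappa_0}{6\ell'(\ell'+1)}\Big].$$
The bracket is at most $0.3$ if $\ell'\ge2$, and at most $0.4$ if $\ell'=1$.

By (8), $1/\sigma\le(1-2\kappa)/y_\ell$. The ratio $\ell'/y_\ell$ is at most $\sqrt{18}$, and it equals $2$ if $\ell'=1$. With (11), we obtain $\Lambda_-(\kappa-\kappa_-)\le\frac32n(1-2\kappa)$. Since $\kappa^2-\kappa_-^2\le2\kappa(\kappa-\kappa_-)$,
$$\Lambda(j,v_\ell^*)-\Lambda_-=\frac{\alpha_j-\alpha_{\ell'}+\Lambda_-(\kappa^2-\kappa_-^2)}{1-\kappa^2}\le\tilde n\,\frac{1+3\kappa(1-2\kappa)}{1-\kappa^2}\le\frac32\tilde n.$$
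The last step is equivalent to $(1-3\kappa)^2\ge0$. ∎

*Proof of Lemma 2 for $a=1$.* **Property (O).** We already know that $\phi_j'\le1/4$. Apply Lemma 5 with $\ell=\ell'=d$ and $n=1$. By (8), (10) and (11), the slope difference is at least
$$1+\kappa(d+1,v)^2\Lambda_--\kappa(d,v)^2\big(\Lambda_-+\tfrac32\big)\ge1-\big(2\sqrt3+\tfrac32\big)\kappa_0^2>\tfrac12 .$$

**Property (E).** Let $v\in[v_\ell^*,v_{\ell'+n}^*]$ be the state entering the short interval, and put $\hat v=v_{\ell'}^*$. By (10) and (11), the function $x\mapsto x+\Lambda_-c_{L-1}(x)$ has derivative at least $1-\sqrt3/2>0$ for $x\ge\hat v$. So (5) and Lemma 5 give
$$\nabla_{L-1}\ge\alpha_L+\hat v+\Lambda_-c_{L-1}(\hat v),\qquad\nabla_\ell\le\alpha_{\ell+1}+v+\big(\Lambda_-+\tfrac32\tilde n\big)c_\ell(v).$$

Write $v-\hat v=n(1/3-\delta)$. Since $R$ increases, (9) gives $\delta\ge0.63\int_\ell^{\ell+1}R\ge0$. Using $c_\ell\le1/3$ and $n\le\tilde n\le\alpha_L-\alpha_{\ell+1}$, we find
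$$\frac{\nabla_{L-1}-\nabla_\ell}n\ge\frac23+\delta-\int_\ell^{\ell+1}T(z)\,dz,$$
where
$$T(z)=\frac32Q_z(\kappa)+\frac{\Lambda_-}n\big[Q_z(\kappa)-Q_{z+n}(\hat\kappa)\big],\qquad\kappa=\kappa(z,v),\quad\hat\kappa=\kappa(z+n,\hat v).$$
Because $0.7\cdot0.63>0.44$, it suffices to prove
$$T(z)\le\tfrac23+0.44R(z)+0.3\,\delta\qquad(\ell\le z\le\ell+1).\tag{12}$$

Let $\hat\sigma=s(z+n)+\hat v$, $B=\Lambda_-/\hat\sigma$ and $G=m'(z)-\kappa s'(z)$. From (8) and (11),
$$\kappa\le\frac1{2+\sqrt2}<0.293,\qquad B\le\sqrt3,\qquad\text{and}\quad B\le1.57\ \text{ if }\ell=1 .$$
The function $m'$ decreases and $s'$ increases. Therefore
$$H:=\frac{\hat\sigma(\hat\kappa-\kappa)}n=\frac1n\int_z^{z+n}(m'-\kappa s')+\kappa\Big(\frac13-\delta\Big)$$
satisfies $-\kappa(2/3+\delta)\le H\le G+\kappa/3$.

Convexity of $Q_z$ gives $Q_z(\kappa)-Q_z(\hat\kappa)\le2G(\hat\kappa-\kappa)$. The monotonicity statements of Lemma 4 give $Q_z(\hat\kappa)-Q_{z+n}(\hat\kappa)\le A(z)-A(z+n)$. Thus $T\le T_1+T_2$, with
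$$T_1=\tfrac32Q_z(\kappa)+2BGH,\qquad T_2=\frac{\Lambda_-}n\big(A(z)-A(z+n)\big).$$

*Bound on $T_2$.* By convexity of $A$ and the last estimate of Lemma 4,
$$T_2\le1.08(\ell+1)\min\Big\{\frac R\ell,\frac{\log(1+1/\ell)}{3.9}\Big\}\le\min\{2.16R,\ 0.385\}.$$

*Bound on $T_1$ when $G\ge0$.* Here $Q_z(\kappa)=\gamma'-\kappa(m'+G)\le A-\iota-2\kappa G$ and $G\le1/6+\iota$. Since $2B/3<3$,
$$T_1\le\tfrac32A+2B\big(\tfrac16+\iota\big)^2-\tfrac32\iota\le\tfrac32A+0.1 .$$
The last inequality holds by convexity in $\iota$. One checks $\iota=0,\frac1{24}$ with $B=\sqrt3$ when $\ell\ge2$, and $\iota=0,\frac16$ with $B=1.57$ when $\ell=1$.

*Bound on $T_1$ when $G<0$.* Here $|G|=\kappa s'-m'\le\kappa$ and $2\sqrt3\kappa^2\le0.3$. Hence
$$T_1-0.3\,\delta\le\tfrac32Q_z(\kappa)+2.31\kappa|G|\le1.5A-2.655A\kappa+3.81(1-2A)\kappa^2 .$$
The right side is convex in $\kappa$. It equals $1.5A$ at $\kappa=0$, and it is at most $0.35$ at $\kappa=0.293$.

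Combining the bounds, with $1.5A=0.5-1.5R$, gives
$$T-0.44R-0.3\,\delta\le\max\{0.6-1.5R,\ 0.35\}+\min\{2.16R,\ 0.385\}-0.44R .$$
For either branch of the maximum, the right side is largest at $R=0.385/2.16$. The two values there are below $0.640$ and $0.657$. Both are less than $2/3$, which proves (12). ∎

## 5. Control-Aware Freshness for Stable Plants

For a stable plant, a sample eventually loses all of its value. Two nearby samples can then be worth more than two isolated ones, because together they reveal the disturbance.

**Theorem 4.** *Let $0<a<1$, $\rho=a$, $q,r>0$ and $\tau\ge2a^2/(1-a^2)$. For all sufficiently small $p$, there is a scheduler of rate $p$ whose cost under controller (1) is strictly below that of every as-periodic-as-possible scheduler of rate at most $p$.*

*Proof.* Here $g_j=ja^{j-1}$ and $\omega_j=(j+\tau+\nu)^2a^{2j+2\tau}$ with $\nu\ge1$. Thus $\alpha_\infty=\sum_j\omega_j$ is finite. Let $\chi=(1-a^2)/(1+a^2)$. The minimum in (2) is
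$$\phi_d(v)=\sum_{j=1}^da^{2j}+va^{2d}-\frac{(\sum_{j=1}^da^jg_j+va^dg_d)^2}{\sum_{j=1}^dg_j^2+vg_d^2}.$$
We have $\sum_{j\ge1}a^jg_j\big/\sum_{j\ge1}g_j^2=a\chi$ and $\sum_{j>d}g_j^2\sim\bar vg_d^2$. Therefore, for some $v_\infty<\bar v$ and uniformly on $[0,\bar v]$,
$$\phi_d(v)=v_\infty-\big(\chi^2(\bar v-v)+o(1)\big)d^2a^{2d}.$$

Define the saving of an interval by
$$\Gamma_d(v)=d\alpha_\infty-C_d(v)=\sum_{i<d}(\alpha_\infty-\alpha_{i+1}-v\omega_i).$$
It is bounded on $[0,\bar v]$, uniformly in $d$. It is nonnegative because $\omega_{j+1}\ge a^2\omega_j$. As $d\to\infty$ and $v\to v_\infty$, it tends to
$$\Gamma_\infty=\sum_{j\ge1}(\alpha_\infty-\alpha_j)-v_\infty\alpha_\infty.$$

Under period $d$, the states decrease from $\bar v$ to a fixed point $v_d^*$, and
$$\begin{aligned}\Gamma_d(v_d^*)-\Gamma_\infty&=-\sum_{j>d}(\alpha_\infty-\alpha_j)+v_d^*(\alpha_\infty-\alpha_d)+\alpha_\infty(v_\infty-v_d^*)\\&=d^2a^{2d}\Big[(\bar v-v_\infty)\Big(\chi^2\alpha_\infty-\frac{a^{2\tau}}{1-a^2}\Big)+o(1)\Big].\end{aligned}$$
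Now $\alpha_\infty>(\tau+1)^2a^{2\tau}/(1-a^2)$, and the hypothesis says $(\tau+1)\chi\ge1$. Hence $\Gamma:=\Gamma_{d_0}(v_{d_0}^*)>\Gamma_\infty$ for some $d_0$.

For $p\le1/d_0$, schedule in stages. Stage $i$ lasts $\lceil i/p\rceil$ steps and consists of $i$ samples spaced $d_0$ apart, followed by silence. This scheduler has rate $p$ and $P_2$-objective $\alpha_\infty-p\Gamma$.

An as-periodic-as-possible scheduler of rate at most $p$ has all intervals at least $\lfloor1/p\rfloor$. Its objective is therefore at least $\alpha_\infty-p(\Gamma_\infty+o(1))$ as $p\to0$, which is larger for small $p$. ∎

Theorems 3 and 4 together give a sharp boundary.

**Corollary 1.** *Let $a>0$. The mechanical scheduler is optimal at all sufficiently small rates, for every choice of $0<\rho<1$, $\tau\ge1$ and $q,r>0$, if and only if $a\ge1$.*

## 6. Conclusion

With a Gauss–Markov disturbance and the optimal controller, the scheduling cost is governed by a scalar recursion along the sequence of intervals. For the integrator, the mechanical scheduler solves the joint problem at every rate, and the interval distribution alone does not determine the cost. The same scheduler is optimal for $a>1$ at moderate correlation or low rate, whereas for stable plants it can lose to bursts.

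We have not settled the case $a>1$ when both $\rho^2>(1-a^{-2})/2$ and $p>p_0$. We have also not identified the optimal scheduler for $a<1$. Theorem 2 gives the exact objective in both cases.
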